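\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\V{\mathsf{Var}}
\def\e{\mathrm{e}}
\def\I{\mathrm{i}}
\allowdisplaybreaks

\title{All limit laws of the length of a Pitman partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Let $K$ be the length of a Pitman partition of $n$ with parameters $\alpha\in[0,1)$ and $\theta>-\alpha$.
We let both parameters depend on $n$ arbitrarily and determine every non-degenerate limit distribution of $K$ under affine normalization, with a necessary and sufficient condition for each.
Up to reflection, the limits are the normal, Poisson, negative binomial, gamma, generalized Mittag-Leffler and Bernoulli laws, together with the Landau and Luria--Delbr\"uck laws and their exponentially tempered versions.
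Outside the Bernoulli case the convergence holds in total variation, provided that a uniform variable is added to $K$ when the limit is continuous.
We also find all such limits for the number of new parts in a large additional sample, given an initial sample with at least one tie.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications}: 60C05, 60F05, 60E07, 62E20.

\section{Introduction}

Take a positive integer $n$ and parameters $\alpha\in[0,1)$ and $\theta>-\alpha$, and write $(x)_r=x(x+1)\cdots(x+r-1)$.
A \textit{Pitman partition} of $n$ has $x_i$ parts of size $i$ $(i=1,\ldots,n)$ with probability
\[
n!\,\frac{\prod_{j=1}^{k-1}(\theta+j\alpha)}{(\theta+1)_{n-1}}\prod_{i=1}^n\left(\frac{(1-\alpha)_{i-1}}{i!}\right)^{x_i}\frac1{x_i!}
\qquad\Bigl(\sum_i ix_i=n,\quad k=\sum_i x_i\Bigr).
\]
The choice $\alpha=0$ gives the Ewens sampling formula.
Our subject is the \textit{length} $K=K_n$, that is, the number of parts.
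In the sequential construction of Pitman~\cite{P95,P06}, the lengths form a Markov chain with $K_1=1$, increments in $\{0,1\}$, and
\begin{equation}\label{crp}
\P(K_{n+1}=k+1\mid K_n=k)=\frac{\theta+\alpha k}{\theta+n}.
\end{equation}

For fixed $\alpha>0$ and $\theta$, it is classical that $K/n^\alpha\Rightarrow S_{\alpha,\theta}$, where $\Rightarrow$ stands for weak convergence \cite{P06,YS}.
The limit has the generalized Mittag-Leffler law.
Its density on $(0,\infty)$ behaves like a positive multiple of $x^{\theta/\alpha}$ at the origin, and
\begin{equation}\label{ML}
\E[S_{\alpha,\theta}^r]=\left(1+\frac\theta\alpha\right)_r\frac{\Gamma(\theta+1)}{\Gamma(\theta+1+r\alpha)}\qquad(r=1,2,\ldots).
\end{equation}

Fitted values of $\theta$ can be comparable to $n$, so one also needs approximations in which the parameters move.
For $\alpha=0$, large $\theta$ was studied by Feng~\cite{F07} and Tsukuda~\cite{T17,T19}.
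For fixed $\alpha>0$, Tsukuda~\cite{T20} evaluated the moments of $K$ when $\theta\to\infty$ and $\theta/n\to0$.
He predicted that, under further growth conditions,
\begin{equation}\label{Z}
Z=\sqrt\theta\left[\frac{\alpha K}{\theta\{(1+n/\theta)^\alpha-1\}}-1\right]
\end{equation}
has a non-degenerate limit.
Central limit theorems for fixed $\alpha$ and $\theta$ proportional to $n$ were later proved by Contardi, Dolera and Favaro~\cite{CDF}, Ribeiro~\cite{R}, and Bercu, Contardi, Dolera and Favaro~\cite{BCDF}.
Ascolani, Beraha and Favaro~\cite{ABF} obtained a law of large numbers when $\theta$ is a power of $n$.

Each of these works selects regimes and examines them.
This paper asks which limits can occur at all, and exactly when.
Our first goal is a complete answer for arbitrary sequences $(\alpha,\theta)=(\alpha_n,\theta_n)$: an affine normalization of $K$ has a non-degenerate limit if and only if one of the eight conditions in Table~\ref{tab1} holds (Theorems~\ref{th1} and~\ref{th2}).
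Our second goal is the corresponding list for the number of new parts in a future sample, given an initial sample with at least one tie (Theorem~\ref{th3}).

Integer moments cannot settle the problem, because some of the limits have no mean.
We use moments of complex order instead.
Along a suitable circle of orders, they give the exact characteristic function of a small random perturbation of $K$ (Lemma~\ref{Lrand}).
A bound on the number of modes of $K$ (Lemma~\ref{Lshape}) then strengthens weak convergence to convergence in total variation.

\begin{remark}
For $\theta=0$, the chain \eqref{crp} appears in two other subjects.
\begin{itemize}
\item It counts the non-mutant cells in the Luria--Delbr\"uck model with mutation probability $1-\alpha$.
The laws $\mathrm{LD}(\lambda,\rho)$ below come from that theory; see Lea and Coulson~\cite{LC} and the survey~\cite{Zh}.
Kessler and Levine~\cite{KL} discuss the stable laws that arise there.
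\item It is the size of the root cluster in percolation with parameter $\alpha$ on a random recursive tree.
Bertoin~\cite{B} proved the Landau limit for $1-\alpha$ of order $1/\log n$.
\end{itemize}
The limit laws themselves, and special cases of several rows of Table~\ref{tab1}, are therefore known.
As far as we know, the completeness of the lists and the full domains of attraction are new.
\end{remark}

\section{Asymptotic regimes}

The dependence of the parameters on the sample size is suppressed.
Put
\[
\beta=1-\alpha,\qquad b=\theta+\alpha,\qquad a=b/\alpha\quad(a=\infty\text{ if }\alpha=0).
\]
Unless stated otherwise, the limiting values $\lambda,a_0,b_0,c_0$ lie in $(0,\infty)$, and $\tau,\gamma$ lie in $[0,\infty)$.
Logarithms are principal, $0\log0=0$, and $U$ is a uniform variable on $(0,1)$ independent of everything else.

Besides the Poisson law $\mathrm{Po}(\lambda)$ and the gamma law $\mathrm{Ga}(a_0)$ with unit scale, we need three families.
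\begin{itemize}
\item The negative binomial law $\mathrm{NB}(\lambda,\tau)$ has generating function $\{1+(\e^\tau-1)(1-z)\}^{-\lambda/\tau}$, and $\mathrm{NB}(\lambda,0)=\mathrm{Po}(\lambda)$.
\item For $\lambda\ge0$ and $\rho\in(0,1]$, the tempered Luria--Delbr\"uck law $\mathrm{LD}(\lambda,\rho)$ has generating function
\[
F_{\lambda,\rho}(z)=\exp\Bigl\{\lambda\sum_{j\ge1}\frac{\rho^j(z^j-1)}{j(j+1)}\Bigr\}
=\exp\Bigl\{\lambda\frac{1-\rho z}{\rho z}\log(1-\rho z)-\lambda\frac{1-\rho}{\rho}\log(1-\rho)\Bigr\}.
\]
\item The law $\mathrm{La}(\gamma)$ has characteristic function $\exp\{(\gamma+\I t)\log(\gamma+\I t)-\gamma\log\gamma\}$.
This function is integrable, so there is a density.
The law is infinitely divisible with L\'evy measure $\e^{\gamma x}x^{-2}dx$ on $x<0$.
For $\gamma=0$ it is the reflected Landau law, which is $1$-stable.
\end{itemize}

\begin{table}[ht]
\centering\small\renewcommand{\arraystretch}{1.7}
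\begin{tabular}{llll}
\hline
&Condition as $n\to\infty$&Variable&Limit\\\hline
(R1)&$\beta a\to\infty$,\ $b\log n\to\infty$,\ $\beta n^2/b\to\infty$&$(K-\E[K])/\sqrt{\V[K]}$&$\mathrm N(0,1)$\\
(R2)&$b\log n\to\lambda$,\ $\alpha\log n\to\tau$&$K-1$&$\mathrm{NB}(\lambda,\tau)$\\
(R3)&$\alpha\to0$,\ $a\to a_0$,\ $\alpha\log n\to\infty$&$K/n^\alpha$&$\mathrm{Ga}(a_0)$\\
(R4)&$\alpha\to\alpha_0\in(0,1)$,\ $b\to b_0$&$K/n^\alpha$&$S_{\alpha_0,b_0-\alpha_0}$\\
(R5)&$b/\beta\to\infty$,\ $\beta b\to\gamma$,\ $\beta n\to\infty$&$\dfrac{K+\theta/\alpha}{\{\beta(n+\theta)\}^\alpha}-\dfrac1\beta$&$\mathrm{La}(\gamma)$\\
(R6)&$b/\beta\to\infty$,\ $\beta n\to\lambda$,\ $\frac n{n+b}\to\rho\in(0,1]$&$n-K$&$\mathrm{LD}(\lambda,\rho)$\\
(R7)&$b/n\to\infty$,\ $\beta n^2/(2b)\to\lambda$&$n-K$&$\mathrm{Po}(\lambda)$\\
(R8)&$\alpha\to1$,\ $b/(b+\beta)\to q\in(0,1)$&$K/n^\alpha$&$\mathrm{Bernoulli}(q)$\\\hline
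\end{tabular}
\caption{Limit laws of the length.}\label{tab1}
\end{table}

The main regimes are listed in Table~\ref{tab1}.
There are also three exceptional ones:
\[
\text{(E1)}\ \ \frac b{\alpha\beta}\to0,\qquad
\text{(E2)}\ \ \frac b\beta+b\log n\to0,\qquad
\text{(E3)}\ \ \frac\beta b+\frac{\beta n^2}{n+b}\to0.
\]

Both of our goals concern one chain.
For $b>0$ and $c\ge\beta$, let $X_0=0$, let the increments lie in $\{0,1\}$, and let
\begin{equation}\label{chain}
\P(X_{l+1}=j+1\mid X_l=j)=\frac{b+\alpha j}{b+c+l}.
\end{equation}
We keep the notation $a=b/\alpha$ and write
\[
X=X_m,\qquad T=b+c,\qquad N=T+m,\qquad H=\log\frac NT,\qquad H_l=\sum_{i=0}^{l-1}\frac1{T+i}.
\]
If $m\to\infty$ and $T$ is bounded away from zero, then $TH_m\to\infty$.
In that case $H_m\sim H$, since $0\le H_m-H\le1/T$.

By \eqref{crp}, $K-1$ has the law of $X$ with
\begin{equation}\label{prior}
b=\theta+\alpha,\qquad c=\beta,\qquad m=n-1.
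\end{equation}
Given $K_n=k<n$, the number $K_{n+m}-k$ of new parts has the law of $X$ with
\begin{equation}\label{post}
b=\theta+\alpha k,\qquad c=n-\alpha k\ge1.
\end{equation}
Table~\ref{tab2} lists the regimes for this second problem.

\begin{table}[ht]
\centering\small\renewcommand{\arraystretch}{1.7}
\begin{tabular}{llll}
\hline
&Condition as $m\to\infty$&Variable&Limit\\\hline
(S1)&$a(\beta+\frac cT)\to\infty$,\ $bH\to\infty$,\ $\frac{m(c+\beta m)}b\to\infty$&$(X-\E[X])/\sqrt{\V[X]}$&$\mathrm N(0,1)$\\
(S2)&$bH\to\lambda$,\ $\alpha H\to\tau$&$X$&$\mathrm{NB}(\lambda,\tau)$\\
(S3)&$\alpha/c\to0$,\ $a\to a_0$,\ $\alpha H\to\infty$&$\e^{-\alpha H}X$&$\mathrm{Ga}(a_0)$\\
(S4)&$\alpha\to\alpha_0\in(0,1]$,\ $b\to b_0$,\ $c\to c_0$&$X/m^\alpha$&$B\,S_{\alpha_0,b_0+c_0}$\\
(S5)&$b\to\infty$,\ $m/b\to\infty$,\ $\beta b\to\gamma$,\ $c\to c_0$&$(b/N)^\alpha(X+a)-b$&$\gamma Y-\gamma\log\gamma-G$\\
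(S6)&$\frac m{m+b}\to\rho\in(0,1)$,\ $\beta m\to\lambda\in[0,\infty)$,\ $c\to c_0$&$m-X$&$\bigl(\frac{1-\rho}{1-\rho z}\bigr)^{c_0}F_{\lambda,\rho}(z)$\\
(S7)&$b/m\to\infty$,\ $m(c+\beta m/2)/b\to\lambda$&$m-X$&$\mathrm{Po}(\lambda)$\\\hline
\end{tabular}
\caption{Limit laws of the number of new parts.
The variables $B\sim\mathrm{Beta}(b_0/\alpha_0,c_0/\alpha_0)$, $S_{\alpha_0,b_0+c_0}$, $Y\sim\mathrm{La}(\gamma)$ and $G\sim\mathrm{Ga}(c_0)$ are independent, and $S_{1,\cdot}=1$.
Row (S6) shows a generating function.}\label{tab2}
\end{table}

\begin{remark}
The chain \eqref{chain} is a balanced triangular urn.
See Janson~\cite{J} for fixed parameters, and Dean~\cite{D} for urns with a fixed replacement rule and a growing initial composition.
For fixed parameters, (S4) is due to Favaro, Lijoi, Mena and Pr\"unster~\cite{FLMP}.
The normal limit with $\alpha$ fixed and $\theta,n,k$ proportional to $m$ was obtained in~\cite{CDF2}.
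\end{remark}

\section{Results}

\subsection{Limit laws of the length}

\begin{theorem}\label{th1}
Let $n\to\infty$, with $\alpha\in[0,1)$ and $\theta>-\alpha$ depending on $n$.
\begin{enumerate}
\item[(i)] In each row of Table~\ref{tab1}, the condition implies that the variable converges in distribution to the stated limit.
\item[(ii)] Under (R2), (R6) and (R7), the convergence holds in total variation.
The same is true under (R1), (R3), (R4) and (R5) when $K+U$ is normalized in place of $K$.
\item[(iii)] Under (E2), $\P(K=1)\to1$, and under (E3), $\P(K=n)\to1$.
Under (E1), if $n^{-b}\to\omega\in[0,1]$, then $(K/n^\alpha)^a\Rightarrow\max(U,\omega)$.
In none of these three regimes does an affine normalization of $K$ have a non-degenerate limit.
\end{enumerate}
\end{theorem}

The proof starts from the usual product martingale of the urn.
At integer orders it is equivalent to the moment formula of Yamato and Sibuya~\cite{YS} used in~\cite{T20}.

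\begin{lemma}\label{Lmom}
For every $s\in\mathbb C$,
\begin{equation}\label{id}
\E\Biggl[\prod_{j=0}^{X-1}\Bigl(1+\frac s{b+\alpha j}\Bigr)\Biggr]=\prod_{l=0}^{m-1}\Bigl(1+\frac s{T+l}\Bigr).
\end{equation}
In particular, for $\alpha>0$ and $r=1,2,\ldots$,
\begin{equation}\label{mom}
\E[(X+a)_r]=(a)_r\frac{\Gamma(T)}{\Gamma(T+r\alpha)}\frac{\Gamma(N+r\alpha)}{\Gamma(N)}.
\end{equation}
\end{lemma}

\begin{proof}
Given $X_l=j$, the next step multiplies the product on the left by a factor with mean
$1+\frac{b+\alpha j}{T+l}\cdot\frac s{b+\alpha j}=1+\frac s{T+l}$.
This gives \eqref{id}.
For $s=r\alpha$, the product equals $(X+a)_r/(a)_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
We use the lemmas of Section~\ref{sec4} with the parameters \eqref{prior}.
Thus $T=\theta+1$, $N=\theta+n$ and $X+a=K+\theta/\alpha$.

(i) Under (R1), we have $bH_m\ge\min(b,1)\sum_{l=2}^n1/l\to\infty$, and Lemma~\ref{Lclt} applies.
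Under (R2), $T\to1$ and $H\sim\log n$.
Hence Lemma~\ref{Lrare} covers (R2), and it also covers (R7).
Rows (R5) and (R6) are case (I) of Lemma~\ref{Lone}; for (R6), take $\gamma=\lambda(1-\rho)/\rho$ and $\nu=\lambda/\rho$.

Under (R3), (R4) or (R8), both $a$ and $T$ are bounded and $n^\alpha\to\infty$.
By \eqref{mom},
\[
\frac{\E[(X+a)_r]}{n^{r\alpha}}\sim\frac aT\,(a+1)_{r-1}\frac{\Gamma(T+1)}{\Gamma(T+r\alpha)}.
\]
The right-hand side tends to $(a_0)_r$, to $\E[S_{\alpha_0,b_0-\alpha_0}^r]$, and to $q$, respectively.
Since $y^r-(y)_r$ is a linear combination of rising factorials of lower order, $\E[(K/n^\alpha)^r]$ has the same limit.
These limits are at most $C^rr!$ for some $C$, so the method of moments applies.

(ii) Weak convergence on the integers is convergence in total variation.
In the other four rows the scale diverges and the limit has a density, so Lemma~\ref{Ltv} applies.

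(iii) The bounds in Lemma~\ref{Lrare} give
\[
\P(K>1)\le\frac b\beta+b(1+\log n),\qquad
\P(K<n)\le\frac\beta b+\sum_{l=1}^{n-2}\frac{2\beta l}{b+l}\le\frac\beta b+\frac{2\beta n^2}{n+b}.
\]
This settles (E2) and (E3).
Under (E1), $a+b/\beta=b/(\alpha\beta)\to0$, so Lemma~\ref{Lexc} applies.
It excludes non-degenerate affine limits.
Since $bH_m=b\log n+o(1)$, it also gives
\[
a\log(K/n^\alpha)=\max(Y_m,-b\log n)+o_{\P}(1),\qquad Y_m\Rightarrow\log U.
\]
Exponentiating proves the remaining assertion.
\end{proof}

The next theorem shows that Table~\ref{tab1} is complete and that its conditions are necessary.

\begin{theorem}\label{th2}
Every sequence of parameters $\alpha\in[0,1)$, $\theta>-\alpha$ has a subsequence satisfying one of (R1)--(R8) or (E1)--(E3).
If $(K-u_n)/v_n$ has a non-degenerate limit distribution for some $u_n\in\mathbb R$ and $v_n>0$, then exactly one of (R1)--(R8) holds along the whole sequence.
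The limit is then the law in that row up to location and scale, reflected in the cases (R6) and (R7).
\end{theorem}

\begin{proof}
Pass to a subsequence along which all the quantities below converge in $[0,\infty]$.
Since $\beta a\le a/\beta$, there are three cases.

\textit{Case 1: $a/\beta$ is bounded.}
If it tends to zero, we have (E1), so suppose that its limit is positive.
If $\alpha\to1$, we have (R8), and if $\alpha\to\alpha_0\in(0,1)$, we have (R4).
If $\alpha\to0$, then $a\to a_0$.
We then have (E2), (R2) or (R3) according as the limit of $\alpha\log n$ is zero, positive and finite, or infinite.

\textit{Case 2: $a/\beta\to\infty$ and $\beta a$ is bounded.}
Then $\beta\to0$, $b/\beta\to\infty$ and $\beta b\to\gamma$.
We have (E3) if $\beta n\to0$, (R6) with $\rho=\lambda/(\lambda+\gamma)$ if $\beta n\to\lambda$, and (R5) if $\beta n\to\infty$.

\textit{Case 3: $\beta a\to\infty$.}
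If $b\log n$ is bounded, then $\alpha\log n\to0$, and we have (E2) or (R2) with $\tau=0$.
Suppose that $\beta n^2/b$ is bounded.
Then $b/n\to\infty$.
This is clear if $\beta$ is bounded away from zero; otherwise $\beta b\to\infty$ and $(n/b)^2=(\beta n^2/b)/(\beta b)\to0$.
So we have (E3) or (R7).
What remains is (R1).

This proves the first assertion.
Next we check that the limits arising from different rows, or from different limiting values in one row, are not related by an increasing affine map.

Among the discrete limits, (R8) gives two atoms, and the upper one has mass $q$.
Row (R2) gives the support $\{0,1,\ldots\}$, while (R6) and (R7) give $\{0,-1,\ldots\}$ after reflection.
An increasing affine map preserving either set is the identity, and the generating functions determine the row and its parameters.

The limits in (R3) and (R4) have left endpoint zero, so only a change of scale is possible.
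Put $\alpha_0=0$ in (R3) and $a_0=b_0/\alpha_0$ in (R4).
The logarithm of the $r$-th moment is asymptotic to $(1-\alpha_0)r\log r$, and the density has order $x^{a_0-1}$ at zero.
These two scale-invariant facts determine $\alpha_0$ and $a_0$.

The limits in (R1) and (R5) are continuous and unbounded below.
The law $\mathrm{La}(0)$ has no variance, and for $\gamma>0$ the skewness of $\mathrm{La}(\gamma)$ is $-\gamma^{-1/2}$.
They therefore differ from each other and from the normal law.

Now suppose that $(K-u_n)/v_n$ has a non-degenerate limit.
By the first assertion and Theorem~\ref{th1}(iii), every subsequence has a further subsequence satisfying one of (R1)--(R8).
By the convergence of types theorem and the preceding check, the row and its limiting values are the same for all these subsequences.
Hence that condition holds along the whole sequence.
\end{proof}

The first row gives the prediction of~\cite{T20}, with no additional growth condition.

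\begin{corollary}
Some affine normalization of $K$ converges to $\mathrm N(0,1)$ if and only if
\[
\min\left\{\frac{(1-\alpha)(\theta+\alpha)}\alpha,\ (\theta+\alpha)\log n,\ \frac{(1-\alpha)n^2}{\theta+\alpha}\right\}\to\infty.
\]
If $\alpha\in(0,1)$ is fixed, $\theta\to\infty$ and $\theta/n\to0$, then the variable \eqref{Z} satisfies $Z\Rightarrow\mathrm N(0,\alpha(1-\alpha))$.
\end{corollary}

\begin{proof}
The criterion is (R1).
For the second assertion, put $\mu=(\theta/\alpha)(1+n/\theta)^\alpha$, so that $\mu/\theta\to\infty$.
As in \cite[Section~4]{T20}, Stirling's formula and \eqref{mom} give
\[
\E[(K+\theta/\alpha)_r]=\mu^r\left\{1+\frac{r^2\alpha\beta}{2\theta}+O\Bigl(\frac1{\theta^2}+\frac1n\Bigr)\right\}.
\]
Hence $\E[K]=\mu-\theta/\alpha+O(\mu/\theta)$ and $\V[K]\sim\alpha\beta\mu^2/\theta$.
Since (R1) holds, the claim follows.
\end{proof}

\begin{remark}
The behavior of $\alpha$ cannot be ignored, even for large $\theta$.
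For $\theta=n$ and $\alpha=1-1/n$, the limit is $\mathrm{LD}(1,1/2)$.
For $\theta=\sqrt n$ and $\alpha=1-1/\sqrt n$, it is $\mathrm{La}(1)$.
At $\theta=0$, the theorems show that the Landau fluctuations found in~\cite{B} occur precisely when $\alpha\to1$ and $n(1-\alpha)\to\infty$.
\end{remark}

\subsection{Limit laws of the number of new parts}

\begin{theorem}\label{th3}
Let $m\to\infty$, and let $\alpha\in[0,1)$, $b>0$ and $c\ge1$ depend on $m$ arbitrarily.
By \eqref{post}, this includes the number of new parts given $K_n=k<n$.
\begin{enumerate}
\item[(i)] In each row of Table~\ref{tab2}, the condition implies that the variable converges in distribution to the stated limit.
The convergence holds in total variation, with $X+U$ normalized in place of $X$ in (S1), (S3), (S4) and (S5).
\item[(ii)] Every non-degenerate limit of an affine normalization of $X$ is an affine image of a law in Table~\ref{tab2}.
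A normal limit exists if and only if (S1) holds.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Row (S1) follows from Lemma~\ref{Lclt}, and rows (S2) and (S7) from Lemma~\ref{Lrare}.
Rows (S5) and (S6) are case (II) of Lemma~\ref{Lone}.
For (S5), note that $(1+\I t)^{\gamma(1+\I t)-c_0}$ is the characteristic function of $\gamma Y-\gamma\log\gamma-G$.
For (S6), take $\gamma=\lambda(1-\rho)/\rho$ and $\nu=1/(1-\rho)$.

Under (S3), $\alpha/T\to0$, so $\Gamma(T+r\alpha)/\Gamma(T)\sim T^{r\alpha}$.
Then \eqref{mom} gives $\e^{-r\alpha H}\E[(X+a)_r]\to(a_0)_r$.
Under (S4), it gives
\[
m^{-r\alpha}\E[(X+a)_r]\to\Bigl(\frac{b_0}{\alpha_0}\Bigr)_r\frac{\Gamma(b_0+c_0)}{\Gamma(b_0+c_0+r\alpha_0)},
\]
which by \eqref{ML} is the $r$-th moment of $BS_{\alpha_0,b_0+c_0}$.
The method of moments and Lemma~\ref{Ltv} apply as in Theorem~\ref{th1}.

(ii) Write $A=a(\beta+c/T)$ and $C=m(c+\beta m)/b$.
Suppose that a non-degenerate limit exists, and take any subsequence along which all the quantities below converge in $[0,\infty]$.
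Lemmas~\ref{Lexc} and~\ref{Lrare} show that none of $a$, $bH$ and $C$ tends to zero.

If $bH$ is bounded, then so is $\alpha H=bH/a$, and (S2) holds.
Assume from now on that $bH\to\infty$.
If $a$ is bounded, we have (S3) when $\alpha/c\to0$, and (S4) otherwise.

If $a\to\infty$ and $A$ is bounded, then $\beta\to0$, $b\to\infty$ and $c/T\to0$, so $\beta b$ and $c$ are bounded.
As $C$ does not tend to zero, neither does $m/b$.
Thus (S5) or (S6) holds.

Finally, let $A\to\infty$.
If $C\to\infty$, we have (S1).
If $C$ is bounded, then $b\to\infty$ because $c\ge1$.
Also $c+\beta b\to\infty$, since it is at least $A/2$ for $\alpha\ge1/2$ and at least $b/2$ otherwise.
Boundedness of $C$ now forces $b/m\to\infty$, and (S7) holds.

The convergence of types theorem gives the first claim.
Only (S1) has a normal limit, so the second claim follows by the subsequence argument of Theorem~\ref{th2}.
\end{proof}

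\section{Technical lemmas}\label{sec4}

Throughout this section, $X$ is given by \eqref{chain} with $\alpha\in[0,1)$, $b>0$ and $c\ge\beta$.
Limits are taken as $m\to\infty$.

\subsection{Moments of complex order}

Let $\alpha>0$, choose an integer $\kappa\ge0$, and put $L=a+\kappa$.
Take independent variables $\xi_0,\xi_1,\ldots$, independent of $X$, with $\E[\xi_j]=L/(a+j)$.
For $j\ge\kappa$ let $\xi_j$ be Bernoulli, and for $j<\kappa$ let it be geometric on $\{1,2,\ldots\}$.
Define
\[
W=\sum_{\kappa\le j<X}\xi_j-\sum_{X\le j<\kappa}\xi_j.
\]

\begin{lemma}\label{Lrand}
For $0<|t|<\pi$ and $s=\alpha L(\e^{\I t}-1)$,
\begin{equation}\label{cf}
\E[\e^{\I tW}]=\frac{\Gamma(T)\,\Gamma(a+s/\alpha)}{\Gamma(a)\,\Gamma(T+s)}\cdot\frac{\Gamma(L)\,\Gamma(N+s)}{\Gamma(N)\,\Gamma(L+s/\alpha)}.
\end{equation}
If $\sigma\ge1$, $\sigma/L\to0$ and $W/\sigma$ is tight, then $(X-\kappa-W)/\sigma\to0$ in probability.
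\end{lemma}

\begin{proof}
The number $1+s/(b+\alpha j)=1+\E[\xi_j](\e^{\I t}-1)$ equals $\E[\e^{\I t\xi_j}]$ for $j\ge\kappa$, and $1/\E[\e^{-\I t\xi_j}]$ for $j<\kappa$.
Hence
\[
\E[\e^{\I tW}\mid X]=\prod_{j<X}\Bigl(1+\frac s{b+\alpha j}\Bigr)\Big/\prod_{j<\kappa}\Bigl(1+\frac s{b+\alpha j}\Bigr),
\]
and \eqref{id} yields \eqref{cf}.

Fix $M>0$, and put $J=\lceil M\sigma\rceil$ and $R=\sum_{j\ge0,\,|j-\kappa|\le J}|\xi_j-1|$.
Each $\xi_j-1$ has constant sign, so $\E|\xi_j-1|=|j-\kappa|/(a+j)$.
For large $m$, it follows that
\[
\E[R]\le\frac{(2J+1)J}{L-J}=o(\sigma).
\]
If $|X-\kappa|\le J$, then $|X-\kappa-W|\le R$.
Otherwise $|W|\ge J-R$, because the $\xi_j$ are non-negative.
By tightness, the upper limit of the probability of this last event tends to zero as $M\to\infty$.
\end{proof}

We apply this in two situations:
\begin{itemize}
\item[(I)] $c=\beta$, $b/\beta\to\infty$ and $\beta b\to\gamma$. Here put $\varepsilon=\beta$, $w=1$, $\delta=\gamma$ and $c_0=0$.
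\item[(II)] $b\to\infty$, $c\to c_0$ and $\beta b\to\gamma$. Here put $\varepsilon=1/b$, $w=\gamma$ and $\delta=1$.
\end{itemize}
In both, $\varepsilon\to0$, $\beta/\varepsilon\to w$, $\varepsilon b\to\delta$ and $c\to c_0$.
Set
\[
\chi(\zeta)=w(\delta+\zeta)-c_0,\qquad\psi(\zeta)=\chi(\zeta)\log(\delta+\zeta)-\chi(0)\log\delta.
\]

\begin{lemma}\label{Lone}
Assume (I) or (II).
\begin{enumerate}
\item[(a)] If $\varepsilon N\to\infty$, then $(X+a)/(\varepsilon N)^\alpha-1/\varepsilon$ converges in distribution to the law with characteristic function $\e^{\psi(\I t)}$.
\item[(b)] If $\varepsilon N\to\nu\in(\delta,\infty)$, put $\rho=1-\delta/\nu$ and $\lambda=w\nu\rho$.
Then $m-X$ converges in distribution to the law with generating function $\{(1-\rho)/(1-\rho z)\}^{c_0}F_{\lambda,\rho}(z)$, where the first factor is $1$ in case (I).
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi(x)=\{(1+x)\log(1+x)-x\}/x^2$, which is analytic for $|x|<1$.
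If $|y|\to\infty$ with $|\arg y|$ bounded away from $\pi$, and $x/y\to0$, Stirling's formula gives
\begin{equation}\label{stir}
\frac{\Gamma(y+x)}{\Gamma(y)}=\exp\Bigl\{x\log y+\frac{x^2}y\phi\Bigl(\frac xy\Bigr)+o(1)\Bigr\}.
\end{equation}
For bounded $x$, the middle term is $o(1)$.

Suppose that $\varepsilon s\to\zeta\notin\mathbb R$, and put
\[
x(s)=(a+s/\alpha)-(T+s)=\frac\beta\alpha(b+s)-c.
\]
Then $x(s)\to\chi(\zeta)$ and $\varepsilon(T+s)\to\delta+\zeta$.
By \eqref{stir},
\[
\frac{\Gamma(a+s/\alpha)}{\Gamma(T+s)}=\exp\{\chi(\zeta)\log(\delta+\zeta)-x(s)\log\varepsilon+o(1)\}.
\]
We also have
\[
\frac{\Gamma(a)}{\Gamma(T)}=\exp\{\chi(0)\log\delta-x(0)\log\varepsilon+o(1)\}.
\]
To see this, we may assume that $b\to\infty$ or that $b$ is bounded.
If $b\to\infty$, use \eqref{stir} and $x(0)\log(\varepsilon T)\to\chi(0)\log\delta$.
This limit is valid for $\delta=0$ too, since we are then in case (I) and $x(0)\sim\varepsilon T$.
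If $b$ is bounded, we are in case (I) with $\delta=0$.
Then $a-T=x(0)=O(\beta)$ and $T/a\to1$, so both sides tend to $1$.
Dividing the two displays, we obtain
\begin{equation}\label{first}
\frac{\Gamma(T)\,\Gamma(a+s/\alpha)}{\Gamma(a)\,\Gamma(T+s)}=\exp\Bigl\{\psi(\zeta)-\frac{\beta s}\alpha\log\varepsilon+o(1)\Bigr\}.
\end{equation}

(a) Put $\sigma=(\varepsilon N)^\alpha\to\infty$.
As $\varepsilon a$ is bounded, we can choose $\kappa\ge0$ with $L=\sigma/\varepsilon+O(1)$.
Fix $t\ne0$ and take $s=\alpha L(\e^{\I t/\sigma}-1)$.
Then $\varepsilon s\to\I t$, $s/N\to0$ and $s/L\to0$.
By \eqref{cf}, \eqref{stir} and \eqref{first},
\[
\E[\e^{\I tW/\sigma}]=\exp\Bigl\{\psi(\I t)+\frac s\alpha\log\frac{N^\alpha\varepsilon^{-\beta}}L+Q+o(1)\Bigr\},
\qquad
Q=\frac{s^2}N\phi\Bigl(\frac sN\Bigr)-\frac{s^2}{\alpha^2L}\phi\Bigl(\frac s{\alpha L}\Bigr).
\]
Since $N^\alpha\varepsilon^{-\beta}=\sigma/\varepsilon$, the logarithmic term is $O(|s|/L)=o(1)$.

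The two terms of $Q$ may be large, but they cancel.
Indeed, $y\mapsto y\phi(sy)$ has a uniformly bounded derivative on $|sy|\le1/2$, so
\[
|Q|=O\Bigl(\frac{|s|^2}L\Bigl\{\Bigl|1-\frac{\alpha L}N\Bigr|+\beta\Bigr\}\Bigr).
\]
We have $L/N=(\varepsilon N)^{-\beta}+O(1/N)$, $\beta=O(\varepsilon)$ and $1/N=o(\varepsilon)$.
The expression in braces is therefore $O(\varepsilon\log(\varepsilon N))$.
As $|s|^2/L=O(1/(\varepsilon\sigma))$, we get $Q=O((\varepsilon N)^{-\alpha}\log(\varepsilon N))\to0$.

Thus $\E[\e^{\I tW/\sigma}]\to\e^{\psi(\I t)}$, and this function tends to $1$ as $t\to0$.
By L\'evy's theorem, $W/\sigma$ converges in distribution.
Lemma~\ref{Lrand} transfers the limit to $(X-\kappa)/\sigma=(X+a)/\sigma-1/\varepsilon+o(1)$.

(b) Take $\kappa=m$, $\sigma=1$ and $s=\alpha L(\e^{\I t}-1)$ with $0<|t|<\pi$.
Then $\varepsilon s\to\zeta=\nu(\e^{\I t}-1)$ and $(L+s/\alpha)-(N+s)=x(s)$.
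By \eqref{stir}, the second factor in \eqref{cf} is
\[
\exp\Bigl\{-\chi(\zeta)\log(\nu+\zeta)+\chi(0)\log\nu+\frac{\beta s}\alpha\log\varepsilon+o(1)\Bigr\}.
\]
Put $z=\e^{-\I t}$.
The numbers $\delta+\zeta$ and $\nu+\zeta$ lie on the same side of the real axis, and their ratio is $1-\rho z$.
Multiplying by \eqref{first} gives
\[
\E[z^{-W}]\to\exp\{\chi(\zeta)\log(1-\rho z)-\chi(0)\log(1-\rho)\}.
\]
Here $\chi(\zeta)=\lambda(1-\rho z)/(\rho z)-c_0$ and $\chi(0)=\lambda(1-\rho)/\rho-c_0$, so the limit is the stated generating function.
Fourier inversion on the integers and dominated convergence show that $-W$ converges to this law.
By Lemma~\ref{Lrand}, so does $m-X$.
\end{proof}

Purely imaginary orders describe the regime in which $X$ spreads over many scales.

\begin{lemma}\label{Lexc}
Suppose that $a\to0$ and $b/T\to0$.
Then no affine normalization of $X$ has a non-degenerate limit.
Moreover, $a\log(X+1)=\max(bH_m+Y_m,0)+o_{\P}(1)$, where $Y_m\Rightarrow\log U$.
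\end{lemma}

\begin{proof}
Given $X$, let $G\sim\mathrm{Ga}(X+a)$, and put $Y_m=a\log G-bH_m$.
Since $b\le a$, we have $\sum_lb^2/(T+l)^2\le(b/T)^2+2b^2\to0$.
Taking $s=\I bt$ in \eqref{id} gives
\[
\E[\e^{\I tY_m}]=\frac{\Gamma(a+\I at)}{\Gamma(a)}\,\e^{-\I tbH_m}\prod_{l<m}\Bigl(1+\frac{\I bt}{T+l}\Bigr)\to\frac1{1+\I t}.
\]
Hence $Y_m\Rightarrow\log U$.
On $\{X\ge1\}$ the variable $\log\{G/(X+1)\}$ is tight, while $\P(X=0,G>1)\le a$.
Therefore $a\log(X+1)=\max(a\log G,0)+o_{\P}(1)$, which is the second assertion.

Suppose that $(X-u)/v$, with $v>0$, has a limit whose support contains points $y_1<y_2$.
Put $\eta=(y_2-y_1)/3$ and $x=u+v(y_2-\eta)$.
Since $X\ge0$, we eventually have $u+v(y_1+\eta)\ge0$.
Then $x\ge v\eta>0$ and $u+v(y_2+\eta)\le3x$, so $\P(x\le X\le3x)$ is bounded away from zero.
On this event $X\ge1$.
A gamma variable with shape $y\ge1$ lies in $[y/2,2y]$ with probability at least an absolute positive constant.
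Hence $\P(x/2\le G\le12x)$ is bounded away from zero.
This event confines $Y_m$ to an interval of length $a\log24\to0$, which contradicts convergence to a continuous law.
\end{proof}

\subsection{Normal, negative binomial and Poisson limits}

For the normal limit we use the linear martingale of the urn, as was done in \cite{R,BCDF} for $\theta$ proportional to $n$.
We need the following form of the martingale central limit theorem \cite[Corollary~3.1 and the remarks after it]{HH}.
Suppose that the differences in a martingale array are bounded by constants tending to zero, and that the sums of their conditional variances tend to $1$ in probability.
Then the row sums converge to $\mathrm N(0,1)$.

\begin{lemma}\label{Lclt}
If $A=a(\beta+c/T)$, $bH_m$ and $m(c+\beta m)/b$ all tend to infinity, then $\V[X]\to\infty$ and $(X-\E[X])/\sqrt{\V[X]}\Rightarrow\mathrm N(0,1)$.
\end{lemma}

\begin{proof}
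Put
\[
p_l=\frac{b+\alpha X_l}{T+l},\qquad D_l=X_{l+1}-X_l-p_l,\qquad g_l=\prod_{i<l}\Bigl(1+\frac\alpha{T+i}\Bigr).
\]
The $D_l$ are martingale differences, and induction gives
\[
X_l-\E[X_l]=\sum_{i<l}\frac{g_l}{g_{i+1}}D_i,\qquad \bar p_l:=\E[p_l]=\frac{bg_l}{T+l}.
\]
The sequence $\bar q_l=1-\bar p_l$ is non-decreasing.
Using also $X_l\le l$ and $g_l\le(T+l)/T$, we find
\begin{equation}\label{q}
\bar q_l\ge\max\Bigl\{\frac cT,\frac{c+\beta l}{T+l}\Bigr\}\ge\frac12\Bigl(\beta+\frac cT\Bigr)\Bigl(1-\frac1{g_l}\Bigr).
\end{equation}
Since $\E[D_i^2]\le\bar p_i\bar q_i$ and $\alpha\bar p_i=b(g_{i+1}-g_i)$, it follows that
\[
\frac{\V[p_l]}{\bar p_l^2}=\frac{\alpha^2}{b^2}\sum_{i<l}\frac{\E[D_i^2]}{g_{i+1}^2}
\le\frac{\bar q_l}a\sum_{i<l}\frac{g_{i+1}-g_i}{g_{i+1}^2}
\le\frac{\bar q_l}a\Bigl(1-\frac1{g_l}\Bigr)\le\frac{2\bar q_l^2}A.
\]
Let $v=\sum_{l<m}(g_m/g_{l+1})^2\bar p_l\bar q_l$.
The function $p(1-p)$ is $1$-Lipschitz on $[0,1]$, so
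\[
\E\Bigl|\sum_{l<m}\Bigl(\frac{g_m}{g_{l+1}}\Bigr)^2p_l(1-p_l)-v\Bigr|\le v\sqrt{2/A}.
\]
This verifies the condition on conditional variances and shows that $\V[X]\sim v$.

The summands of $X-\E[X]$ are bounded by $g_m/g_1\ge1$, and $g_{l+1}\le g_1g_l$.
It therefore suffices to show that the right-hand side of
\[
\frac v{(g_m/g_1)^2}\ge V:=\sum_{l<m}\frac{b\,\bar q_l}{(T+l)g_l}
\]
diverges.
We may assume that $c/T$ converges.
If its limit is positive, then $g_l\le\e^{\alpha H_l}$ and $a\ge A/2$ give
\[
V\ge\frac cT\,b\int_0^{H_m}\e^{-\alpha x}dx\ge\frac c{2T}\min(a,bH_m)\to\infty.
\]
If $c/T\to0$, then $b\to\infty$ and $c+\beta b\to\infty$.
For $\alpha\ge1/2$ this follows from $c+\beta b\ge\alpha A$ and $c=o(b)$, and for $\alpha<1/2$ from $c\ge\beta>1/2$ and $c=o(b)$.
Put $M=\min(m,\lfloor b\rfloor)$.
For large $m$ and $l<M$, we have $g_l\le2$ and $T+l\le3b$.
By \eqref{q},
\[
V\ge\sum_{l<M}\frac{c+\beta l}{18b}\ge\frac{M(c+\beta M)}{72b}\to\infty.\qedhere
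\]
\end{proof}

\begin{lemma}\label{Lrare}
Put $\pi_l=(c+\beta l)/(T+l)$ and $\Pi=\sum_{l<m}\pi_l$.
Then $\P(X>0)\le bH_m$ and $\P(X<m)\le\Pi$.
Moreover:
\begin{enumerate}
\item[(a)] If $T$ is bounded away from zero, $bH\to\lambda$ and $\alpha H\to\tau$, then $X\Rightarrow\mathrm{NB}(\lambda,\tau)$.
\item[(b)] If $b/m\to\infty$ and $m(c+\beta m/2)/b\to\lambda$, then $m-X\Rightarrow\mathrm{Po}(\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two inequalities are union bounds over the time of the first increment equal to $1$, respectively $0$.

(a) Let $Y(\cdot)$ be the pure birth process started at zero with rate $b+\alpha j$ in state $j$.
Then $Y(t)\sim\mathrm{NB}(bt,\alpha t)$.
From state $j$, its increment over $[H_l,H_{l+1}]$ differs from that of \eqref{chain} by at most $\{b+\alpha(j+1)\}^2/(T+l)^2$ in total variation.
Coupling the two processes until they exceed a fixed level $j$, we get
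\[
|\P(X=j)-\P(Y(H_m)=j)|\le\frac{[\{b+\alpha(j+1)\}H_m]^2}{TH_m}\to0.
\]
As $H_m\sim H$, this proves (a).

(b) Here $T+l\sim b$ uniformly in $l<m$, so $\Pi\to\lambda$ and $\max_l\pi_l\to0$.
The process $l-X_l$ increases at step $l$ with probability $\pi_l+\alpha(l-X_l)/(T+l)$.
Couple it with the partial sums of independent Bernoulli variables with means $\pi_l$.
The two separate with probability at most $m\Pi/b\to0$, and the Bernoulli sum converges to $\mathrm{Po}(\lambda)$.
\end{proof}

\subsection{Shape and total variation}

The next proof uses the variation-diminishing property of non-negative bidiagonal matrices; see Karlin~\cite{Ka}.

\begin{lemma}\label{Lshape}
On $\{0,\ldots,m\}$, the function $j\mapsto\P(X=j)$ is first non-increasing, then non-decreasing, and then non-increasing, where any of the pieces may be absent.
It is unimodal if $b\ge\alpha$.
In particular, $K$ is unimodal whenever $\theta\ge0$.
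\end{lemma}

\begin{proof}
Put $h_l(j)=(T)_l\P(X_l=j)$ and $d_l(j)=h_l(j)-h_l(j-1)$.
Taking differences in
$h_{l+1}(j)=(c+l-\alpha j)h_l(j)+\{b+\alpha(j-1)\}h_l(j-1)$, we obtain
\begin{equation}\label{diff}
d_{l+1}(j)=(c+l-\alpha j)d_l(j)+\{b+\alpha(j-2)\}d_l(j-1).
\end{equation}
Define the concave sequence
\[
y_j=b+\alpha(j-1)-cj-\beta j(j-1)/2\qquad(j\ge0).
\]
Summing over the position of the only zero increment gives, for $j\ge1$,
\[
h_j(j-1)=\prod_{i<j-1}(b+\alpha i)\sum_{i<j}(c+\beta i),
\qquad\text{and hence}\qquad
d_j(j)=y_j\prod_{i<j-1}(b+\alpha i).
\]

Consider the sequences $x_l=(y_0,d_l(1),\ldots,d_l(l),y_{l+1},y_{l+2},\ldots)$, indexed from zero.
For $j=1$, the last term of \eqref{diff} is $h_l(0)y_0$.
Thus $x_{l+1}(0)=x_l(0)$, and every other entry $x_{l+1}(j)$ is a non-negative combination of $x_l(j-1)$ and $x_l(j)$.
Any alternating pattern of strict signs along a subsequence of $x_{l+1}$ therefore occurs in $x_l$, and by induction in $x_0=(y_j)$.
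Concavity excludes the pattern $+,-,+$.
If $y_0=b-\alpha\ge0$, it also excludes $-,+$.
Applying this to $d_m(1),\ldots,d_m(m)$ proves the lemma.
\end{proof}

We finish with a standard consequence of piecewise monotonicity.

\begin{lemma}\label{Ltv}
Suppose that $v\to\infty$ and that $(X-u)/v$ converges in distribution to a law with density $f$.
Then $(X+U-u)/v$ converges to that law in total variation.
\end{lemma}

\begin{proof}
The variable $(X+U-u)/v$ has the same weak limit.
By Lemma~\ref{Lshape}, its density $f_m$ is monotone on each of the intervals cut out by at most four points.
It suffices to treat subsequences along which these points converge in $[-\infty,\infty]$.

Let $x$ be a Lebesgue point of $f$ different from their limits.
For small $\eta>0$ and large $m$, the value $f_m(x)$ lies between the averages of $f_m$ over $[x-\eta,x]$ and $[x,x+\eta]$.
These averages converge to those of $f$.
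Letting $\eta\to0$ gives $f_m(x)\to f(x)$, and Scheff\'e's lemma finishes the proof.
\end{proof}

\section{Concluding remark}

Theorems~\ref{th1} and~\ref{th2} decide, for any sequence of parameters with $\alpha\in[0,1)$, whether $K$ has a non-degenerate affine limit and what that limit is.
They give no rates of convergence.
We have also not treated negative $\alpha$, or prediction from an initial sample of size $n\ge2$ without ties.
A natural next problem is to classify the joint limits of $K$ and the component counts, for which one would need a multivariate version of \eqref{cf}.

\end{document}
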